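\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prb}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Truthful Crowd-sourcing Beyond Submodular Values: Platform Utility Guarantees with Demand Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a crowd-sourcing reverse auction in which users have private costs and known task sets, and the platform's value $v$ is an arbitrary monotone function of the selected users.
For the offline case we give a randomized mechanism that is truthful, individually rational and profitable for every outcome of its random choices.
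It runs in polynomial time given value and demand queries to $v$.
For every set $O$ of users, with total cost $c(O)$, its expected platform utility is at least $(\alpha-\varepsilon)v(O)-c(O)$.
Here $\alpha=1/2$ for subadditive values, $\alpha=1-1/e$ for XOS values, and $\alpha=(1-e^{-k})/k$ for MPH-$k$ values, which allow complementarity among $k$ users.
No truthful and individually rational mechanism has larger constants, whatever its running time.
For subadditive values with a known lower bound $\rho$ on the optimal profit margin, the best achievable fraction of the full-information utility is $(1+o(1))/\ln(1/\rho)$ as $\rho\to0$.
For the online case we show that no constant guarantee is possible for XOS values, even with a random arrival order.
\end{abstract}

\section{Introduction}
A crowd-sourcing platform buys measurements from the owners of smart phones.
Sensing is costly and each owner alone knows that cost, so the platform runs a {\it reverse auction}.
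Its {\it utility} is the value of the data it collects minus the payments it makes.
In the {\it offline} case all bids are available at once.
In the {\it online} case each user must be accepted or rejected on arrival.

The value of sensed data need not have diminishing returns.
Locating a noise source takes several microphones, and a travel time estimate needs readings from both ends of a road.
When users complement one another, each of them can hold out for the value of the whole group.
The VCG mechanism can then pay more than the data is worth, even if the value function is subadditive.

In prior work, Yang et al.\ \cite{Yang} proposed M-Sensing for the case where the values of the completed tasks add up.
It is {\it computationally efficient}, {\it individually rational}, {\it profitable} and {\it truthful}.
Subramanian, Kanth and Vaze \cite{SMART} allowed an arbitrary combinatorial value for a set of tasks, and proposed SMART and an online variant.
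Their main result is that SMART has the same four properties and earns at least the utility of M-Sensing.
Its profitability is deduced from that of M-Sensing, which depends on submodularity.
They leave open how much utility is lost against the offline optimum, and what competitive ratio is obtained online.

The closest later work is that of Deng et al.\ \cite{Deng}.
For monotone submodular values $v$, they obtain the four properties with a {\it welfare} (value minus true cost) of at least $(1-1/e)v(O)-c(O)$ offline and $v(O)/2-c(O)$ online, where $O$ is an optimal set and $c(O)$ is its cost.
Cui et al.\ \cite{Cui} give bounds of this form under a budget.
Both papers guarantee only that the platform's own utility is non-negative.
Cary et al.\ \cite{Cary} study the buyer's profit in structured procurement problems such as matroids.
Eden et al.\ \cite{Eden} note that no prior-free mechanism earns a fixed fraction of the full-information utility, and study additive values with priors.
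For the sale of goods with additive values, random prices with optimal regret $1/e$ are known \cite{BS,KKR}.

In this paper we bound the platform utility itself, with no prior and without submodularity.
Our offline mechanism, called START, is individually rational, profitable and truthful for every monotone value function.
For a chosen $\beta>0$, its expected utility is at least $(\alpha-\varepsilon)v(O)-\beta c(O)$ for every set $O$, with $\alpha$ as in Table~\ref{tab:results}.
Welfare is at least utility, so the same bounds hold for welfare.
The first three rows of the table are optimal among truthful and individually rational mechanisms.
The last is within $(e/2-1)\beta e^{-1/\beta}$ of optimal.
We know of no earlier prior-free utility guarantee of this kind for these classes.

\begin{table}[t]
\caption{Utility Guarantees of START}
\label{tab:results}
\centering
\begin{tabular}{l l l}
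\hline
Value function & Range of $\beta$ & $\alpha$\\
\hline
XOS & $\beta>0$ & $\beta(1-e^{-1/\beta})$\\
MPH-$k$ & $\beta>0$ & $(\beta/k)(1-e^{-k/\beta})$\\
Subadditive & $\beta\ge 1/(2\ln 2)$ & $1/2$\\
Subadditive & $0<\beta\le 1$ & $\beta(1-e^{1-1/\beta}/2)$\\
\hline
\end{tabular}
\end{table}

We also address the two questions of \cite{SMART} for the best possible mechanism.
Suppose that $v$ is subadditive and that an optimal set is known to have profit margin at least $\rho$.
Then the loss against the offline optimum is a factor $(1+o(1))\ln(1/\rho)$ as $\rho\to0$, and this cannot be improved.
In the online case, no algorithm has a constant competitive ratio for XOS values, even in random order.

START runs in polynomial time given {\it demand queries}, which ask for the best set of users at given prices.
These can be answered in polynomial time for supermodular values, and for any monotone task values when the number of tasks is logarithmic.
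For general coverage functions they are NP-hard, and there the mechanisms of \cite{Yang,SMART,Deng} have the advantage of using value queries only.
We show that value queries cannot suffice for XOS values.

START builds on several earlier ideas.
Its prices are the marginal values of a truncated form of the potential of Hart and Mas-Colell \cite{HM}.
Dobzinski and Ovadia \cite{DO} used the untruncated potential to recover costs in cost sharing.
Repeatedly dropping users who refuse their shares is due to Moulin and Shenker \cite{MS}, and pruning the output of a first truthful stage appears in \cite{GS}.
For a single user and $\beta=1$, our random price is the procurement form of the one in \cite{BS}.
The new step is to use the truncation point as a clock.
At each moment, the platform's utility is at least the rate at which the potential is falling, so a random stopping time converts the potential into utility.

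\section{System Model}
We follow the model of \cite{SMART}.
There is a set $\Gamma$ of $m$ tasks and a set $U=\{1,\ldots,n\}$ of users.
User $i$ can perform a known set $\tau_i\subseteq\Gamma$ at a private cost $c_i\ge0$, and bids $b_i\ge0$.
The value of $S\subseteq U$ is
\[
v(S)=\chi\Big(\bigcup_{i\in S}\tau_i\Big),
\]
where $\chi$ is monotone and $\chi(\emptyset)=0$.
Every monotone $v$ with $v(\emptyset)=0$ arises in this way, by giving each user its own task.
We write $v_i(S)=v(S\cup\{i\})-v(S)$ and $c(S)=\sum_{i\in S}c_i$, and define $b(S)$ in the same way.

A mechanism selects winners $T\subseteq U$ and payments $p_i$.
The personal utility of user $i$ is $p_i-c_i\one[i\in T]$, and the platform utility is $u=v(T)-\sum_i p_i$.
A platform that knew the costs could earn
\[
\OPT=\max_{O\subseteq U}\big(v(O)-c(O)\big).
\]

The function $v$ is {\it subadditive} if $v(A\cup B)\le v(A)+v(B)$ for all $A,B$.
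A {\it team function of rank $k$} has the form $\sum_{D}w_D\one[D\subseteq S]$, where $w_D\ge0$ and $1\le|D|\le k$.
It describes tasks that each need a particular team of users.
A function is {\it MPH-$k$} if it is the maximum of finitely many team functions of rank $k$ \cite{MPH}.
Every monotone $v$ is MPH-$n$.
The class MPH-$1$ is called {\it XOS}.
It contains the monotone submodular functions \cite{LLN}, and hence the case of linear $\chi$.

A {\it value query} returns $v(S)$ for a given $S$.
A {\it demand query} takes prices $q_i\ge0$ and returns a maximizer of $v(S)-\sum_{i\in S}q_i$.

A mechanism has an {\it $(\alpha,\beta)$ guarantee} if, for all costs and under truthful bidding,
\[
\E u\ \ge\ \alpha v(O)-\beta c(O)\qquad\text{for all }O\subseteq U.
\]

\begin{prb}
Given $\beta>0$ and a class of value functions, find the largest $\alpha$ for which an $(\alpha,\beta)$ guarantee is compatible with the following four properties.
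\end{prb}
\begin{itemize}
\item \emph{Computational efficiency:} the number of steps is polynomial. An arithmetic operation on reals, a random draw, a value query and a demand query each count as one step.
\item \emph{Individual rationality:} a truthful user has non-negative personal utility.
\item \emph{Profitability:} $u\ge0$ for all bids.
\item \emph{Truthfulness:} bidding $c_i$ maximizes the personal utility of user $i$, whatever the others bid.
\end{itemize}
Our mechanism has these properties for every outcome of its random choices.
The matching upper bounds assume only that truthfulness and individual rationality hold in expectation.

\section{Offline Case}

\subsection{Design of the Mechanism}
START stands for Screening, Thinned prices And Random Termination.
It has a screening phase and a winner selection phase, and takes parameters $\beta>0$ and $0<\varepsilon<\alpha$.

For $A\subseteq U$ and $s\in[0,1]$, let $A[s]$ be the random set that keeps each member of $A$ independently with probability $s$.
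Define
\[
\phi_A(s)=\E\,v(A[s]),\qquad G_t(A)=\int_0^t\phi_A(e^{-r})\,dr .
\]
The {\it thinned value} of $A$ is $\bar v(A)=\beta G_{1/\beta}(A)$.
The ideal price of user $i\in A$ at clock value $t$ is
\[
\pi_i(A,t)=G_t(A)-G_t(A\setminus\{i\}).
\]
At $t=\infty$ these prices are the Shapley values, which leave nothing to the platform.
At $t=0$ they vanish.

The mechanism estimates the prices by sampling.
Give each user $j$ an independent exponential {\it lifetime} $X_j$ of mean one.
Ties have probability zero and are broken by index.
For $i\in A$ let
\[
Y_i(A,t)=\one[X_i\le t]\;v_i\big(\{j\in A:X_j>X_i\}\big).
\]
The mechanism draws $N$ independent lifetime vectors once.
It uses the price $\hat\pi_i(A,t)$, the average of $Y_i(A,t)$ over these vectors.
The clock has $M$ levels spaced $\delta$ apart, where
\begin{gather*}
M=\Big\lceil\frac{2n}{\beta\varepsilon}\Big\rceil,\qquad \delta=\frac1{\beta M},\\
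N=\Big\lceil\frac{2(1+\beta)^2n^2}{\varepsilon^2}\ln(2^{n+1}nM)\Big\rceil .
\end{gather*}

The screening phase selects a set $S$ that maximizes
\[
W(A)=(\alpha-\varepsilon)v(A)-\beta b(A).
\]
Among the maximizers it takes the {\it first}, meaning the one whose indicator vector is lexicographically smallest.
The winner selection phase lowers the clock from $1/\beta$ to a uniformly random level.
A user whose bid exceeds its current price is removed permanently.
A winner is paid the smallest price against which it was tested, or its critical bid in the screening phase if that is smaller.

\begin{table}[t]
\begin{tabular}{r l}
\hline
& \textbf{START Algorithm}\\
\hline
1 & \textbf{// Phase 1 - User Screening}\\
2 & $S\leftarrow$ first maximizer of $W$; \ $p_i\leftarrow0$ for all $i\in U$\\
3 & \textbf{for} each $i\in S$ do\\
4 & \quad $p_i\leftarrow b_i+\big(W(S)-\max_{A\subseteq U\setminus\{i\}}W(A)\big)/\beta$\\
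5 & \textbf{// Phase 2 - Winner Selection}\\
6 & Draw $N$ lifetime vectors\\
7 & Independently draw $K$ uniformly from $\{1,\ldots,M\}$\\
8 & $T\leftarrow S$\\
9 & \textbf{for} $\ell=M,M-1,\ldots,K$ do\\
10 & \quad \textbf{repeat} Sweep$(\ell\delta)$ \textbf{until} it removes no user\\
11 & Return $(T,p)$\\
\hline
& \textbf{Sweep}$(t)$\\
\hline
1 & \textbf{for} each $i\in T$ in increasing order do\\
2 & \quad \textbf{if} $b_i>\hat\pi_i(T,t)$ then\\
3 & \quad\quad $T\leftarrow T\setminus\{i\}$; \ $p_i\leftarrow0$; \ end the sweep\\
4 & \quad \textbf{else} $p_i\leftarrow\min\{p_i,\hat\pi_i(T,t)\}$\\
\hline
\end{tabular}
\end{table}

\subsection{Walk Through Example}
Take three users, and let sets of size $1$, $2$ and $3$ have values $10$, $11$ and $20$.
This function is subadditive and is not submodular.
If all bids are zero, M-Sensing pays each user its critical bid $9$, and so spends $27$ for a value of $20$.
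If the bids are $(0,0,3)$, VCG pays $7+7+9=23$.

We run START on the bids $(0,0,3)$ with $\beta=1$ and $\alpha=1/2$.
For illustration we neglect $\varepsilon$ and use the ideal prices with a continuous clock.
\begin{itemize}
\item User Screening: $W(U)=7$ is the maximum, so $S=U$.
The maximum is $5$ without user 1 or user 2, and $5.5$ without user 3.
Hence $p=(2,2,4.5)$.
\item Winner Selection: $s=e^{-t}$ rises from $1/e$.
Here $\phi_U(s)=30s-27s^2+17s^3$, and each price is $(20-\phi_U(s))/3$.
This starts at about $3.92$ and falls below $3$ at $s\approx0.54$, when user 3 is removed.
Each remaining price is then $(11-20s+9s^2)/2$.
\item Result: stopping at $s=1/2$ gives payments of about $(2,2,3.21)$ and utility $12.79$.
Stopping at $s=3/4$ gives payments of about $(0.53,0.53,0)$ and utility $9.94$.
The guarantee for this instance is $7$.
\end{itemize}

\subsection{Properties of the Algorithm}
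Lemmas \ref{lem:eff}--\ref{lem:truth} hold for every monotone $v$.

\begin{lem}\label{lem:eff}
START uses at most $2n+1$ demand queries, and its number of steps is polynomial in $n$, $1/\varepsilon$, $\beta$ and $1/\beta$.
\end{lem}
\begin{pf}
One demand query at prices $\beta b_i/(\alpha-\varepsilon)$ maximizes $W$.
A user can be excluded from a query by pricing it above $v(U)$.
To find the first maximizer, go through $i=1,\ldots,n$ and permanently exclude $i$ whenever doing so leaves the maximum unchanged.
The users that remain form the first maximizer.
This takes $n+1$ queries, and line 4 of START takes at most $n$ more.

Each sweep removes a user or ends a level, so there are at most $n+M$ sweeps.
Each uses $O(nN)$ value queries.
\end{pf}

\begin{lem}\label{lem:ir}
START is individually rational.
\end{lem}
\begin{pf}
Since $S$ maximizes $W$, the screening phase sets $p_i\ge b_i$ for each $i\in S$.
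A winner's payment is later lowered only to prices that are at least $b_i$.
All other users have zero personal utility.
\end{pf}

The next lemma supplies both profitability and the utility bound.

\begin{lem}\label{lem:price}
For $i\in A$ we have $0\le Y_i(A,t)\le v(A)$ and $\E Y_i(A,t)=\pi_i(A,t)$. Moreover,
\begin{align}
\sum_{i\in A}\hat\pi_i(A,t)&\le v(A),\label{eq:sumhat}\\
\sum_{i\in A}\pi_i(A,t)&=v(A)-\phi_A(e^{-t}).\label{eq:sum}
\end{align}
\end{lem}
\begin{pf}
The bounds on $Y_i$ follow from monotonicity.
Put $B=A\setminus\{i\}$.
Conditioning on whether $i$ is kept gives $\phi_A(s)-\phi_B(s)=s\,\E v_i(B[s])$.
Given $X_i=r$, the set of members of $A$ that outlive $i$ is distributed as $B[e^{-r}]$.
Hence
\[
\E Y_i(A,t)=\int_0^te^{-r}\,\E v_i(B[e^{-r}])\,dr=\pi_i(A,t).
\]
Now delete the members of $A$ in order of increasing lifetime, up to time $t$.
Deleting $i$ lowers the value by $Y_i(A,t)$, so
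\[
\sum_{i\in A}Y_i(A,t)=v(A)-v\big(\{j\in A:X_j>t\}\big).
\]
Averaging over the samples gives \eqref{eq:sumhat}, and taking expectations gives \eqref{eq:sum}.
\end{pf}

\begin{lem}\label{lem:profit}
START is profitable.
\end{lem}
\begin{pf}
The last sweep tests every winner with the final set $T$, so $p_i\le\hat\pi_i(T,K\delta)$ for all $i\in T$.
By \eqref{eq:sumhat} the payments total at most $v(T)$.
\end{pf}

We now show that the second phase earns the thinned value of the screened set, less its scaled bids and a small error.

\begin{lem}\label{lem:utility}
For all bids, the screened set $S$ satisfies
\[
\E u\ \ge\ \bar v(S)-\beta b(S)-\varepsilon v(S).
\]
\end{lem}
\begin{pf}
We may assume $S\ne\emptyset$.
Note that $S$ does not depend on the random draws.

\emph{Sampling error:}
Let $\Delta$ be the maximum of $|\hat\pi_i(A,\ell\delta)-\pi_i(A,\ell\delta)|$ over $i\in A\subseteq S$ and $1\le\ell\le M$.
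We use Hoeffding's maximal inequality \cite[Ch.~2]{BLM}.
It states that if each of $Z_1,\ldots,Z_J$ is the centered average of $N$ independent variables in $[0,V]$, then $\E\max_j|Z_j|\le V\sqrt{\ln(2J)/(2N)}$.
By Lemma~\ref{lem:price} it applies with $V=v(S)$ and $J\le n2^nM$.
The choice of $N$ gives
\begin{equation}\label{eq:delta}
(1+\beta)\,n\,\E\Delta\le\varepsilon v(S)/2 .
\end{equation}

\emph{Utility at one level:}
Fix the lifetime vectors.
The runs for different values of $K$ are initial parts of the run for $K=1$.
Let $T_\ell$ be the set $T$ at the end of level $\ell$ of that run, and put $T_{M+1}=S$.
Let $u_\ell$ be the utility when $K=\ell$.
Each winner is then paid at most $\pi_i(T_\ell,\ell\delta)+\Delta$, so \eqref{eq:sum} gives
\begin{equation}\label{eq:level}
u_\ell\ge\phi_{T_\ell}(e^{-\ell\delta})-n\Delta .
\end{equation}

\emph{Removing a user:}
Let $\Psi_\ell(A)=G_{\ell\delta}(A)-b(A)$.
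If $i$ is removed from $A$ at level $\ell$, then $b_i>\hat\pi_i(A,\ell\delta)$, and therefore
\[
\Psi_\ell(A)-\Psi_\ell(A\setminus\{i\})=\pi_i(A,\ell\delta)-b_i\le\Delta .
\]
Adding over the removals at this level,
\begin{equation}\label{eq:remove}
\Psi_\ell(T_{\ell+1})-\Psi_\ell(T_\ell)\le\Delta\,|T_{\ell+1}\setminus T_\ell| .
\end{equation}

\emph{Lowering the clock:}
Let $r\in[(\ell-1)\delta,\ell\delta]$.
Since $e^{-r}-e^{-\ell\delta}\le\delta$, the sets $T_\ell[e^{-r}]$ and $T_\ell[e^{-\ell\delta}]$ can be coupled so that they differ with probability at most $n\delta$.
Thus $\phi_{T_\ell}(e^{-r})\le\phi_{T_\ell}(e^{-\ell\delta})+n\delta v(S)$.
Integrating over $r$ and using \eqref{eq:level},
\begin{equation}\label{eq:clock}
\Psi_\ell(T_\ell)-\Psi_{\ell-1}(T_\ell)\le\delta\big(u_\ell+n\Delta+n\delta v(S)\big).
\end{equation}

Add \eqref{eq:remove} and \eqref{eq:clock} over $\ell=1,\ldots,M$.
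The left sides telescope to $\Psi_M(S)-\Psi_0(T_1)$, and $\Psi_0(T_1)=-b(T_1)\le0$.
There are at most $n$ removals.
Multiplying by $\beta=1/(M\delta)$ gives
\[
\bar v(S)-\beta b(S)\le\frac1M\sum_{\ell=1}^Mu_\ell+(1+\beta)n\Delta+n\delta v(S).
\]
The first term on the right is the expectation of $u$ over $K$.
Take expectations over the lifetimes, and use \eqref{eq:delta} and $n\delta\le\varepsilon/2$.
\end{pf}

\begin{lem}\label{lem:truth}
START is truthful.
\end{lem}
\begin{pf}
Fix the random draws and the bids of all users other than $i$.

\emph{Screening phase:}
Changing $b_i$ shifts $W$ by the same amount on all sets that contain $i$.
So the first maximizer $S^*$ among these sets does not depend on $b_i$.
Neither does
\[
\theta=b_i+\Big(W(S^*)-\max_{A\subseteq U\setminus\{i\}}W(A)\Big)\Big/\beta .
\]
User $i$ belongs to $S$ if $b_i<\theta$, and does not if $b_i>\theta$.
Whenever $i\in S$, we have $S=S^*$ and the phase ends with $p_i=\theta$.

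\emph{Winner selection phase:}
Consider the run from $S^*$ in which $i$ is made to pass every test.
Let $\theta'$ be the smallest price against which $i$ is tested.
It does not depend on $b_i$.
Suppose $i\in S$.
If $b_i\le\theta'$, the actual run is this run.
Otherwise the two runs agree until the first test that $i$ fails, at which point $i$ is removed.

So $i$ wins if $b_i<\min\{\theta,\theta'\}$ and loses if $b_i>\min\{\theta,\theta'\}$.
Whenever it wins, it is paid $\min\{\theta,\theta'\}$.
This amount does not depend on $b_i$, and hence bidding $c_i$ is optimal.
\end{pf}

It remains to compare $\bar v$ with $v$.
Write
\[
\alpha_k(\beta)=\frac\beta k\big(1-e^{-k/\beta}\big).
\]
For subadditive functions we start from the random splitting argument of Feige \cite{Feige}.

\begin{lem}\label{lem:class}
We have $\bar v(A)\ge\alpha v(A)$ for all $A\subseteq U$ in each of these cases:
\begin{itemize}
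\item[(a)] $v$ is MPH-$k$ and $\alpha=\alpha_k(\beta)$;
\item[(b)] $v$ is subadditive, $\beta\ge1/(2\ln2)$ and $\alpha=1/2$;
\item[(c)] $v$ is subadditive, $\beta\le1$ and $\alpha=\beta(1-e^{1-1/\beta}/2)$.
\end{itemize}
\end{lem}
\begin{pf}
We may assume $v(A)=1$.
Write $\phi=\phi_A$ and $L=1/\beta$.
The function $\phi$ is a polynomial that is non-decreasing on $[0,1]$, with $\phi(1)=1$.

(a) Take a team function that attains the maximum at $A$.
Each of its teams inside $A$ is contained in $A[s]$ with probability at least $s^k$.
So $\phi(s)\ge s^k$, and $\bar v(A)\ge\beta\int_0^Le^{-kr}dr=\alpha_k(\beta)$.

For (b) and (c), let $s+s'\le1$.
The set $A[s+s']$ can be split at random into two parts distributed as $A[s]$ and $A[s']$.
Subadditivity then gives
\begin{equation}\label{eq:subadd}
\phi(s)+\phi(s')\ge\phi(s+s').
\end{equation}

(b) For $0\le r\le L$ we have $e^{-r}+e^{-(L-r)}\ge2e^{-L/2}\ge1$.
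By monotonicity and \eqref{eq:subadd}, $\phi(e^{-r})+\phi(e^{-(L-r)})\ge1$.
Averaging over $r$ gives $2\bar v(A)\ge1$.

(c) Let $I(s)=\int_0^s\phi(r)\,dr$.
By \eqref{eq:subadd},
\[
2I(s)=\int_0^s\big(\phi(r)+\phi(s-r)\big)dr\ge s\phi(s)=sI'(s).
\]
Hence $I(1)\ge1/2$ and $I(s)/s^2$ is non-increasing, so $I(s)/s^2\ge1/2$ on $(0,1]$.
Also $I(s)/s$ is non-decreasing, because $\phi$ is.
Put $z=e^{-L}\le1/e$.
Substituting $s=e^{-r}$ and integrating by parts,
\[
G_L(A)=\int_z^1\frac{\phi(s)}s\,ds=I(1)-\frac{I(z)}z+\int_z^1\frac{I(s)}{s^2}\,ds .
\]
The part of the last integral over $[z,ez]$ is at least $(I(z)/z)\int_z^{ez}ds/s=I(z)/z$.
The part over $[ez,1]$ is at least $(1-ez)/2$.
Therefore $G_L(A)\ge1-ez/2$, and we multiply by $\beta$.
\end{pf}

\begin{thm}\label{thm:main}
For every monotone $v$, START is individually rational, profitable and truthful for each outcome of its random choices.
Given value and demand queries, it takes a number of steps polynomial in $n$, $1/\varepsilon$, $\beta$ and $1/\beta$.
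If $\bar v\ge\alpha v$, and in particular in each case of Lemma~\ref{lem:class}, it has an $(\alpha-\varepsilon,\beta)$ guarantee.
\end{thm}
\begin{pf}
The four properties are Lemmas \ref{lem:eff}, \ref{lem:ir}, \ref{lem:profit} and \ref{lem:truth}.
With $b=c$ and $\bar v\ge\alpha v$, Lemma~\ref{lem:utility} gives $\E u\ge W(S)\ge W(O)$ for every $O$.
\end{pf}

\begin{remark}
If running time is ignored, we can screen with $W(A)=\bar v(A)-\varepsilon v(A)-\beta b(A)$ instead.
Lemmas \ref{lem:ir}--\ref{lem:truth} are unaffected.
For every monotone $v$ and every $O$, this gives $\E u\ge\bar v(O)-\varepsilon v(O)-\beta c(O)$.
\end{remark}

\subsection{Optimality of the Guarantees}
One family of instances gives all our upper bounds for truthful mechanisms.
Fix an integer $k\ge1$, $a\in[0,1)$ and $z\in(0,1)$, and let
\begin{equation}\label{eq:hard}
v(S)=a\,\one[S\ne\emptyset]+(1-a)(|S|/n)^k .
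\end{equation}
Write $x^+=\max\{x,0\}$.
Put $R(q)=(q^k-z^k)^+$ and $y(q)=R(q)/q$, with $y(0)=0$.
Draw $q_1,\ldots,q_n$ independently and uniformly from $[0,1]$, and set $c_i=\kappa y(q_i)$, where $\kappa=(1-a)/n$.
Integration gives
\begin{equation}\label{eq:cost}
\E c(U)=(1-a)\Big(\frac{1-z^k}k-z^k\ln\frac1z\Big).
\end{equation}

\begin{lem}\label{lem:hard}
On this random instance, every mechanism that is truthful and individually rational in expectation has
\[
\E u\le a+(1-a)z^k+o(1)
\]
as $n\to\infty$.
The error term does not depend on the mechanism.
\end{lem}
\begin{pf}
We first bound the payments by Myerson's argument \cite{Myerson}.
Let $x_i(q)$ be the winning probability of user $i$ given $q_i=q$, and let $\omega_i(q)$ be its expected personal utility.
Truthfulness gives
\[
\omega_i(q)\ge\omega_i(q')+\kappa\,x_i(q')\big(y(q')-y(q)\big)
\]
for all $q,q'$.
The function $y$ is Lipschitz, zero on $[0,z]$, and strictly increasing on $[z,1]$.
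So $x_i$ is constant on $[0,z]$, and exchanging $q$ and $q'$ shows that it is non-increasing on $[0,1]$.
Sum the inequality over fine partitions of $[q,1]$ and use $\omega_i(1)\ge0$.
This gives $\omega_i(q)\ge\kappa\int_q^1x_i(r)y'(r)\,dr$.
Adding the cost and integrating over $q$,
\begin{align*}
\E p_i&\ge\kappa\int_0^1x_i(q)\big(y(q)+qy'(q)\big)dq\\
&=\kappa\,\E\big[R'(q_i)\one[i\in T]\big],
\end{align*}
where $R'(q)=kq^{k-1}\one[q>z]$.
Let $s=|T|/n$.
Since $s^k\le z^k+R(s)$,
\[
\E u\le a+(1-a)\Big(z^k+\E\Big[R(s)-\frac1n\sum_{i\in T}R'(q_i)\Big]\Big).
\]

For $\lambda\in[0,k]$ let $H_n(\lambda)=\frac1n\sum_{i\in U}(\lambda-R'(q_i))^+$ and $H(\lambda)=\int_0^1(\lambda-R'(q))^+dq$.
Take $\lambda=R'(s)$.
Because $R'$ is non-decreasing, $H(\lambda)=\lambda s-R(s)$.
Also $\frac1n\sum_{i\in T}R'(q_i)\ge\lambda s-H_n(\lambda)$.
Therefore
\[
R(s)-\frac1n\sum_{i\in T}R'(q_i)\le\sup_{0\le\lambda\le k}|H_n(\lambda)-H(\lambda)| .
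\]
Both functions are $1$-Lipschitz and bounded by $k$.
The law of large numbers, applied on arbitrarily fine finite grids, shows that the expectation of the supremum tends to zero.
\end{pf}

\begin{thm}\label{thm:upper}
Fix $\alpha$ and $\beta>0$.
Suppose that every value function in a class, on any number of users, admits a mechanism with an $(\alpha,\beta)$ guarantee that is truthful and individually rational in expectation.
\begin{itemize}
\item[(a)] For team functions of rank $k$, and hence for MPH-$k$, we have $\alpha\le\alpha_k(\beta)$.
\item[(b)] For subadditive functions, $\alpha\le\min\{1/2,\alpha_1(\beta)\}$.
\end{itemize}
\end{thm}
\begin{pf}
Suppose the functions \eqref{eq:hard} belong to the class, and take $z=e^{-1/\beta}$.
By \eqref{eq:cost}, $\beta\,\E c(U)=(1-a)(\alpha_k(\beta)-z^k)$.
The guarantee with $O=U$ gives $\E u\ge\alpha-\beta\,\E c(U)$.
Letting $n\to\infty$ in Lemma~\ref{lem:hard},
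\[
\alpha\le a+(1-a)\alpha_k(\beta).
\]
For (a), take $a=0$.
Then $v(S)$ is the average of $\one[\{i_1,\ldots,i_k\}\subseteq S]$ over $(i_1,\ldots,i_k)\in U^k$, which is a team function of rank $k$.

For (b), the choice $a=0$, $k=1$ is additive and gives $\alpha\le\alpha_1(\beta)$.
For $a=1/2$, every non-empty set has value in $[1/2,1]$, so $v$ is subadditive for every $k$.
Since $\alpha_k(\beta)\to0$ as $k\to\infty$, we get $\alpha\le1/2$.
\end{pf}

We can now measure the loss against $\OPT$ itself.
An instance has {\it margin} $\rho$ if some set $O$ attaining $\OPT$ satisfies $v(O)-c(O)\ge\rho v(O)$.

\begin{thm}\label{thm:ratio}
Let $\rho,\gamma\in(0,1)$.
With parameters that depend only on $\rho$ and $\gamma$, START earns
\[
\E u\ \ge\ \frac{1-\gamma}{1+\ln(1/(\gamma\rho))}\,\OPT
\]
on every subadditive instance of margin $\rho$.
No mechanism that is truthful and individually rational in expectation guarantees a fraction of $\OPT$ larger than $1/(1+\ln(1/\rho))$ on all additive instances of margin $\rho$.
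\end{thm}
\begin{pf}
Take $1/\beta=1+\ln(1/(\gamma\rho))$.
Lemma~\ref{lem:class}(c) allows $\alpha=\beta(1-\gamma\rho/2)$.
With $\varepsilon=\beta\gamma\rho/2$, Theorem~\ref{thm:main} gives
\[
\E u\ge\beta\big(v(O)-c(O)-\gamma\rho v(O)\big)\ge\beta(1-\gamma)\OPT .
\]
For the upper bound, take $a=0$, $k=1$ and $z=\rho$ in Lemma~\ref{lem:hard}.
Each user has value $1/n$ and cost at most $(1-\rho)/n$.
So $U$ is optimal and the instance has margin $\rho$.
By \eqref{eq:cost}, $\E\,\OPT=\rho(1+\ln(1/\rho))$, whereas $\E u\le\rho+o(1)$.
\end{pf}
With $\gamma=1/(1+\ln(1/\rho))$, both fractions are $(1+o(1))/\ln(1/\rho)$ as $\rho\to0$.

\subsection{Discussion}
Demand queries are used only for screening, and in two natural cases they can be answered directly.

First, if $v$ is supermodular, a demand query is a submodular minimization problem.
This takes polynomial time with value queries \cite{Schrijver}.
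Team functions are supermodular, so for them START comes within $\varepsilon$ of the optimal constant $\alpha_k(\beta)$ using value queries alone.

Second, let $\chi$ be any monotone function, and let $C(X)$ be the least total price of a set of users that covers $X\subseteq\Gamma$.
Then $C(\emptyset)=0$, and $C(X)$ is the minimum of $q_i+C(X\setminus\tau_i)$ over users with $\tau_i\cap X\ne\emptyset$.
Maximizing $\chi(X)-C(X)$ answers the query in $O(n2^m)$ steps.

In general, some access stronger than value queries is necessary.
The proof is a standard hidden set argument, as in \cite{MSV}.

\begin{lem}
Fix $\alpha,\beta>0$.
For large $n$, no individually rational mechanism that accesses $v$ only through at most $2^{\sqrt n}/n$ value queries has an $(\alpha,\beta)$ guarantee for all XOS functions.
\end{lem}
\begin{pf}
Let every cost be $x=\min\{1,\alpha/(2\beta)\}$.
Put $h=\lceil\sqrt n\rceil$ and $O=U[x/6]$.
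Define the XOS functions
\begin{align*}
v^0(S)&=\max\{\min\{|S|,h\},\,x|S|\},\\
v(S)&=\max\{v^0(S),\,|S\cap O|\}.
\end{align*}
They differ at $S$ only if $|S\cap O|>\max\{h,x|S|\}$.
A binomial variable $Z$ satisfies $\Pr[Z\ge r]\le2^{-r}$ for $r\ge6\E Z$ \cite[Thm.~4.4]{MU}.
So for a fixed $S$ they differ with probability at most $2^{-h}$.

Fix the mechanism's random choices and run it on $v^0$.
For large $n$, with probability at least $1-2/n$, the two functions agree on all its queries and on its output $T$.
The run on $v$ is then the same, and $u\le v^0(T)-x|T|\le h$.
In every case $u\le n$, so $\E u\le h+2$.
The guarantee would require $\E u\ge(\alpha/2)\E|O|=\alpha xn/12$, which is false for large $n$.
\end{pf}

\section{Online Scenario}
Users now arrive one at a time, and each decision is final.
To make the negative result as strong as possible, we give the platform the following advantages.
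\begin{itemize}
\item It knows $v$ in advance and has unlimited computing time.
\item It sees the true cost of each user on arrival. It need only pay each winner at least its cost, and it charges no one.
\item The arrival order is uniformly random.
\end{itemize}

\subsection{Limits of Online Algorithms}
The construction adapts the lower bound of Babaioff, Immorlica and Kleinberg \cite{BIK} for secretary problems.
Costs take the place of their feasibility constraint.

\begin{lem}\label{lem:online}
For $x\in(0,1)$ and an integer $r\ge1$, there are an XOS function and a distribution of costs with two properties.
Every online algorithm has $\E u\le1$.
With probability at least $1/2$, some set $O$ has $v(O)=r$ and $c(O)=xr$.
\end{lem}
\begin{pf}
Take $J=\lceil(r/x)^r\rceil$ disjoint groups $B_1,\ldots,B_J$ of $r$ users each, and let $v(S)=\max_j|S\cap B_j|$.
Independently, each user is {\it cheap}, with cost $x$, with probability $x/r$.
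Otherwise its cost is $1$.
The probability that no group is entirely cheap is $(1-(x/r)^r)^J\le1/e$.
This gives the second property.

Fix the arrival order and the algorithm's random choices.
Let $T'$ be the set of cheap winners.
Any other winner costs $1$ and adds at most $1$ to the value, so $u\le v(T')-x|T'|$.
Say that a group is {\it opened} when a cheap member is first accepted.
For an opened group $j$, let $Z_j$ count its cheap members that arrive later.
Then $v(T')\le1+\sum_{j\text{ opened}}Z_j$, and $|T'|$ is at least the number of opened groups.
Hence
\[
u\le1+\sum_{j\text{ opened}}(Z_j-x).
\]
The event that group $j$ is opened at a given arrival is independent of all later costs.
Conditional on this event, $\E Z_j\le r\cdot x/r=x$.
The sum therefore has non-positive expectation.
\end{pf}

\begin{thm}
For any $\alpha,\beta>0$, there is an XOS function for which no online algorithm has an $(\alpha,\beta)$ guarantee, even in random order.
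Moreover, no online algorithm earns a fixed positive fraction of the expected utility of START, run with $\beta=1$, $\alpha=1-1/e$ and $\varepsilon=0.1$, on all XOS instances.
\end{thm}
\begin{pf}
Apply Lemma~\ref{lem:online} with $x=\min\{1/2,\alpha/(2\beta)\}$.
Use the guarantee with the set $O$ of the lemma when it exists, and with the empty set otherwise.
This gives $\E u\ge\alpha r/4$, which is false for $r>4/\alpha$.

For the second claim take $x=1/4$.
By Theorem~\ref{thm:main}, START earns on average at least $(1-1/e-0.1-1/4)r/2\ge r/8$.
The competitive ratio is therefore at most $8/r$, and $r$ is arbitrary.
\end{pf}

\subsection{Discussion}
ONLINE-SMART \cite{SMART} observes an initial sample of users and uses it as a reference for the rest.
In the instance above, a group becomes recognizable as the valuable one only after most of its members have gone.
Neither sampling nor any other online rule avoids this.
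The proof also bounds welfare, so the constant online guarantee of \cite{Deng} for submodular values cannot extend to XOS values.
Since $n$ is at least exponential in $r$, the result does not exclude ratios that decay slowly with $n$.

\section{Conclusion}
A screening step followed by a randomly stopped clock gives a truthful, individually rational and profitable offline auction for every monotone value function.
It takes polynomial time given value and demand queries.
Up to an arbitrarily small error, its utility guarantee is optimal for MPH-$k$ values at every $\beta>0$, and for subadditive values at every $\beta\ge1/(2\ln2)$.
No online algorithm has such a guarantee for XOS values.
For subadditive values and smaller $\beta$, we have placed the optimal $\alpha$ between $\beta(1-e^{1-1/\beta}/2)$ and $\min\{1/2,\beta(1-e^{-1/\beta})\}$, and its exact value remains open.

\begin{thebibliography}{99}

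\bibitem{Yang}
D.~Yang, G.~Xue, X.~Fang, and J.~Tang, ``Crowdsourcing to smartphones: incentive mechanism design for mobile phone sensing,'' in \emph{Proc. ACM MobiCom}, 2012.

\bibitem{SMART}
A.~Subramanian, G.~S. Kanth, and R.~Vaze, ``Offline and online incentive mechanism design for smart-phone crowd-sourcing,'' arXiv preprint, Oct. 2013.

\bibitem{Deng}
Y.~Deng, A.~Karbasi, V.~Mirrokni, R.~Paes Leme, G.~Velegkas, and S.~Zuo, ``Procurement auctions via approximately optimal submodular optimization,'' in \emph{Proc. ICML}, 2025, arXiv:2411.13513.

\bibitem{Cui}
S.~Cui, H.~Huang, Y.~Sun, and C.~Xue, ``Budget-feasible mechanisms for submodular welfare maximization in procurement auctions,'' in \emph{Proc. ICML}, 2026, arXiv:2605.00411.

\bibitem{Cary}
M.~Cary, A.~Flaxman, J.~Hartline, and A.~Karlin, ``Auctions for structured procurement,'' in \emph{Proc. ACM-SIAM SODA}, 2008.

\bibitem{Eden}
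A.~Eden, K.~Goldner, E.~Kerner, and T.~Tsilivis, ``From welfare to utility: generalized objectives in budget-feasible procurement,'' arXiv:2607.00101, 2026.

\bibitem{BS}
D.~Bergemann and K.~Schlag, ``Pricing without priors,'' \emph{Journal of the European Economic Association}, vol.~6, 2008.

\bibitem{KKR}
\c{C}.~Ko\c{c}yi\u{g}it, D.~Kuhn, and N.~Rujeerapaiboon, ``Regret minimization and separation in multi-bidder, multi-item auctions,'' \emph{INFORMS Journal on Computing}, 2024.

\bibitem{HM}
S.~Hart and A.~Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol.~57, 1989.

\bibitem{DO}
S.~Dobzinski and S.~Ovadia, ``Combinatorial cost sharing,'' in \emph{Proc. ACM EC}, 2017.

\bibitem{MS}
H.~Moulin and S.~Shenker, ``Strategyproof sharing of submodular costs: budget balance versus efficiency,'' \emph{Economic Theory}, vol.~18, 2001.

\bibitem{GS}
K.~Georgiou and C.~Swamy, ``Black-box reductions for cost-sharing mechanism design,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

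\bibitem{MPH}
U.~Feige, M.~Feldman, N.~Immorlica, R.~Izsak, B.~Lucier, and V.~Syrgkanis, ``A unifying hierarchy of valuations with complements and substitutes,'' in \emph{Proc. AAAI}, 2015.

\bibitem{LLN}
B.~Lehmann, D.~Lehmann, and N.~Nisan, ``Combinatorial auctions with decreasing marginal utilities,'' \emph{Games and Economic Behavior}, vol.~55, 2006.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Feige}
U.~Feige, ``On maximizing welfare when utility functions are subadditive,'' \emph{SIAM Journal on Computing}, vol.~39, 2009.

\bibitem{Myerson}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.

\bibitem{Schrijver}
A.~Schrijver, ``A combinatorial algorithm minimizing submodular functions in strongly polynomial time,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~80, 2000.

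\bibitem{MSV}
V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak, ``Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions,'' in \emph{Proc. ACM EC}, 2008.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{BIK}
M.~Babaioff, N.~Immorlica, and R.~Kleinberg, ``Matroids, secretary problems, and online mechanisms,'' in \emph{Proc. ACM-SIAM SODA}, 2007.

\end{thebibliography}
\end{document}
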